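\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Pseudospectra and coefficient perturbations\\ for differential eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudospectra of a differential operator can overstate, by an exponential factor, the sensitivity of its eigenvalues to errors in its coefficients. For regular ordinary differential operators of order $N$ with two-point boundary conditions, a change of weight is shown to remove this discrepancy. Up to a factor depending only on $N$, the size of the smallest complex potential that makes $z$ an eigenvalue is the reciprocal of the infimum of the resolvent norm at $z$ over weighted $L^2$ spaces. Complex pointwise perturbations of all lower-order coefficients are governed in the same way by the spectral radius of one positive integral operator. Both results follow from a matrix theorem: the complex structured singular value of $M$ is comparable to the spectral radius of $|M|$, with a constant that depends on the off-diagonal ranks of $M$ but not on its dimension. The constants are not explicit. Examples show that the weight must depend on $z$, and that the comparison fails for real perturbations and in two space dimensions.
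\end{abstract}

\section{Introduction}\label{sec:intro}
We study the conditioning of the eigenvalue problem
\begin{equation}\label{eqn:problem}
\cL u=\sum_{j=0}^N a_j(x)u^{(j)}=\lambda u,\qquad x\in[-1,1],
\end{equation}
subject to $N$ independent, linear, homogeneous conditions on the values $u^{(j)}(\pm1)$, $0\le j<N$. The operator $\cL$ is assumed to be \emph{regular}, meaning that $a_0,\dots,a_N$ and $1/a_N$ are bounded, measurable, complex-valued functions. Nothing is assumed about symmetry, normality, or the size of the coefficients. If $z$ is not in the set $\lambda(\cL)$ of eigenvalues, then $(z-\cL)^{-1}$ is an integral operator whose kernel is the Green's function $G_z(x,y)$.

Horning and Townsend~\cite{HT} solve such problems with an operator version of the FEAST eigensolver. Their method takes an inner product as part of its input, and its Ritz values are no more sensitive than the eigenvalues of $\cL$ in the corresponding Hilbert space. The resulting notion of backward stability is pseudospectral: a computed eigenvalue is exact for $\cL+\mathcal{E}$, where $\mathcal{E}$ is small in the chosen norm. Guarantees of the same kind are available for nonlinear eigenproblems~\cite{CT}. When $\cL$ is self-adjoint in a weighted space, it is clear which inner product to supply. For a general operator it is not clear which space is the right one, or whether there is one. Moreover, $\mathcal{E}$ is an arbitrary nonlocal operator, whereas the data of~\eqref{eqn:problem} are its coefficients.

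The convection--diffusion operator
\begin{equation}\label{eqn:convdiff}
\cL u=u''+2\nu u',\qquad u(\pm1)=0,\qquad \nu>0,
\end{equation}
shows how much this matters. Its eigenvalues are $-\nu^2-(k\pi/2)^2$ for $k\ge1$. At $z=-\nu^2/2$ the $L^2$ norm of the resolvent grows exponentially with $\nu$~\cite{RT}, so an exponentially small $\mathcal{E}$ makes $z$ an eigenvalue. However, $\cL$ is self-adjoint for the weight $e^{2\nu x}$, and multiplication by a function $v$ has norm $\|v\|_\infty$ for every weight. Hence, $z$ is not an eigenvalue of $\cL+v$ unless $\|v\|_\infty>\nu^2/2$. Discrepancies of this kind have led to the numerical study of structured pseudospectra, in which only the coefficients are perturbed, for instance in hydrodynamic stability~\cite{BCL} and in black hole spectroscopy~\cite{Wu}.

The argument for~\eqref{eqn:convdiff} gives a one-sided bound for every $\cL$. Call a function $w$ a \emph{weight} if it is measurable and bounded above and below by positive constants, and let $\|\cdot\|_w$ denote the norm on $L^2(w\,dx)$ and the induced operator norm. Set
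\begin{equation}\label{eqn:d0}
d_0(z)=\inf\{\|v\|_\infty : v\in L^\infty([-1,1];\C),\ z\in\lambda(\cL+v)\}.
\end{equation}
Then $1/d_0(z)\le\|(z-\cL)^{-1}\|_w$ for all $w$. We prove the converse. There is a constant $C_N$, depending only on the order, such that
\begin{equation}\label{eqn:main}
\frac{1}{d_0(z)}\le\inf_w\|(z-\cL)^{-1}\|_w\le\rho(|G_z|)\le\frac{C_N}{d_0(z)},\qquad z\notin\lambda(\cL),
\end{equation}
where $\rho(|G_z|)$ is the spectral radius of the integral operator with kernel $|G_z(x,y)|$ (see Theorem~\ref{thm:weights}). In other words, whenever no small potential can move an eigenvalue to $z$, there is a weighted Hilbert space in which the pseudospectra show this. A suitable weight is built from $|G_z|$. The bound is uniform in the frequency, in singular perturbation parameters, and in the boundary conditions. Its counterpart for simultaneous perturbations of $a_0,\dots,a_{N-1}$ is Theorem~\ref{thm:ode}.

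The last inequality in~\eqref{eqn:main} is the difficult one. Its known matrix analogue has a constant that grows with the dimension~\cite{Rump99,Rump03}, and for general matrices some growth is unavoidable, even for the comparison with weighted norms~\cite{Treil}. We show that the dimension can be replaced by the off-diagonal rank (see Theorem~\ref{thm:matrix}). The argument has three steps:
\begin{itemize}[leftmargin=*,noitemsep]
\item[(1)] From a sequence of counterexamples we produce kernels $m$ for which no small perturbation increases the spectral radius of $|m|$.
\item[(2)] For these kernels, every small perturbation acts like a change of weight. This forces an algebraic identity among the values of $m$.
\item[(3)] The identity implies either that $m$ contains Cauchy matrices of large rank, or that some perturbation does increase the spectral radius. Both are impossible.
\end{itemize}
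Since the proof is by contradiction, it gives no numerical value for $C_N$. Explicit constants are available for second-order operators with separated boundary conditions (see Proposition~\ref{prop:second}).

Section~\ref{sec:matrix} reviews the matrix problem and states the rank-dependent bound. In section~\ref{sec:operator} we derive the results for differential operators from it. Section~\ref{sec:proof} contains the proof of the bound, and section~\ref{sec:examples} gives three examples that mark the limits of the theory.

\section{The componentwise distance to singularity}\label{sec:matrix}
Absolute values of matrices and inequalities between them are taken entrywise, $\rho(\cdot)$ is the spectral radius, and $1/0=\infty$. A vector $\delta$ is identified with the diagonal matrix that it defines. The \emph{structured singular value}~\cite{Doyle} of $M\in\C^{n\times n}$, for complex diagonal perturbations, is given by
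\[
1/\mu(M)=\inf\{\|\delta\|_\infty:\delta\in\C^n,\ I-M\delta\text{ is singular}\}.
\]
Two classical upper bounds are
\begin{equation}\label{eqn:easy}
\mu(M)\le\inf_D\|DMD^{-1}\|_2\le\rho(|M|),
\end{equation}
where $D$ ranges over positive diagonal matrices~\cite{Bauer,Doyle}.

Reversing~\eqref{eqn:easy} amounts to showing that a matrix which is ill-conditioned in every scaling is componentwise close to a singular one. This question was raised by Demmel and N.~J.~Higham~\cite{Demmel} and answered by Rump~\cite{Rump99}. For a real invertible $A$ and a tolerance matrix $E\ge0$, he found a singular $A+\Delta$ with $|\Delta|\le(3+2\sqrt2)\,nE/\rho(|A^{-1}|E)$, provided that this spectral radius is nonzero. Complex matrices are treated in~\cite{Rump03}. In the other direction, Treil~\cite{Treil} proved that the ratio of the first two quantities in~\eqref{eqn:easy} is unbounded as $n\to\infty$. Therefore, one cannot obtain~\eqref{eqn:main} by applying the general theory to finer and finer discretizations.

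Green's functions of ordinary differential operators have additional structure. We say that $M$ has \emph{cut rank} at most $r$ if, for every $k$, the submatrices $(M_{ij})_{i>k\ge j}$ and $(M_{ij})_{i\le k<j}$ have rank at most $r$.\footnote{Such matrices are also called quasiseparable~\cite{EG}.}

\begin{theorem}\label{thm:matrix}
For every $r$ there is a finite constant $\gamma_r$ such that, for every $n$ and every $M\in\C^{n\times n}$ of cut rank at most $r$,
\[
\rho(|M|)\le\gamma_r\,\mu(M).
\]
\end{theorem}

The proof is in section~\ref{sec:proof}. The constant must grow with $r$: the Fourier matrix of size $2r+1$, with entries of modulus one, gives $\gamma_r\ge\sqrt{2r+1}$. A first consequence is that, for complex perturbations of banded matrices, the dimension disappears from Rump's bound.

\begin{corollary}\label{cor:banded}
Let $A\in\C^{n\times n}$ be invertible, let $E\ge0$, and suppose that $A_{ij}=E_{ij}=0$ for $|i-j|>b$. Let $d$ be the infimum of the $\epsilon$ for which $A+\Delta$ is singular for some complex $\Delta$ with $|\Delta|\le\epsilon E$. Then,
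\[
\frac{1}{\rho(|A^{-1}|E)}\le d\le\frac{\gamma_{2b+1}}{\rho(|A^{-1}|E)}.
\]
\end{corollary}
\begin{proof}
Order the pairs $(i,j)$ with $|i-j|\le b$ lexicographically, and put $M_{(i,j),(k,l)}=E_{ij}(A^{-1})_{jk}$. Products $XY$ and $YX$ have the same nonzero eigenvalues. Writing $\Delta_{ij}=-\delta_{(i,j)}E_{ij}$, this gives $d=1/\mu(M)$ and $\rho(|M|)=\rho(|A^{-1}|E)$. The nullity theorem~\cite{SN} shows that $A^{-1}$ has cut rank at most $b$. If the ordering is cut immediately after a pair $(t,j)$, then the lower block of $M$ consists of scaled and repeated rows and columns of $((A^{-1})_{jk})_{j\ge t-b,\,k\le t}$. Its rank is at most $b+(b+1)$, and the upper block is similar. Now apply~\eqref{eqn:easy} and Theorem~\ref{thm:matrix}.
\end{proof}

\section{An operator analogue of Rump's theorem}\label{sec:operator}
Because $\gamma_r$ is independent of the dimension, Theorem~\ref{thm:matrix} survives the passage from matrices to Green's functions.

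\subsection{Perturbing the coefficients}
Fix bounded measurable tolerances $e_0,\dots,e_{N-1}\ge0$ on $[-1,1]$ and define
\[
d(z)=\inf\Big\{\epsilon: z\in\lambda\Big(\cL+\sum_{j<N}v_j\frac{d^j}{dx^j}\Big)\text{ for some complex measurable }v_j\text{ with }|v_j|\le\epsilon e_j\Big\}.
\]
The choice $e_j=|a_j|$ describes relative errors in the coefficients. The choice $e_0=1$, $e_1=\dots=e_{N-1}=0$ gives $d_0$ in~\eqref{eqn:d0}. Let $\cK_z$ be the integral operator on $L^2([-1,1])$ with kernel
\[
\cK_z(x,y)=\sum_{j<N}e_j(x)\,|\partial_x^jG_z(x,y)|.
\]

\begin{theorem}\label{thm:ode}
For every regular operator $\cL$ of order $N$ as in~\eqref{eqn:problem}, every choice of tolerances, and every $z\notin\lambda(\cL)$,
\[
\frac1{\rho(\cK_z)}\le d(z)\le\frac{C_N}{\rho(\cK_z)},\qquad C_N=\gamma_{2N}.
\]
\end{theorem}
\begin{proof}
Define an operator $\cG$ on $L^2([-1,1];\C^N)$ by
\[
(\cG f)_j(x)=e_j(x)\int_{-1}^1\partial_x^jG_z(x,y)\sum_{k<N}f_k(y)\,dy,\qquad 0\le j<N.
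\]
Its kernel is bounded, so it is a Hilbert--Schmidt operator. Let $|\cG|$ be the operator whose kernel is the absolute value of this kernel. The operators $|\cG|$ and $\cK_z$ are products of the same two operators in opposite orders, so $\rho(|\cG|)=\rho(\cK_z)$.

Write $v_j=\delta_je_j$. If $u\ne0$ solves $(z-\cL)u=\sum_jv_ju^{(j)}$, then $U_j=e_ju^{(j)}$ defines a nonzero solution of $U=\cG\delta U$. Conversely, such a $U$ gives the eigenfunction $u=(z-\cL)^{-1}\sum_k\delta_kU_k$. Hence, $d(z)$ is the infimum of $\|\delta\|_\infty$ over those $\delta$ for which $U=\cG\delta U$ has a nonzero solution. Any such solution satisfies $|U|\le\|\delta\|_\infty|\cG||U|$. Iterating this inequality proves the lower bound on $d(z)$.

For the upper bound, we may assume that $\rho(\cK_z)>0$. Let $\Pi_n$ average each component over $n$ equal subintervals, and let $M_n$ be the matrix of $\cG_n=\Pi_n\cG\Pi_n$ in the basis of indicator functions, ordered first by subinterval and then by component. If $u_1,\dots,u_N$ span the solutions of the differential equation $(z-\cL)u=0$, without boundary conditions, then $\partial_x^jG_z(x,y)=\sum_ku_k^{(j)}(x)\beta_k^\pm(y)$ for $\pm(x-y)>0$ and suitable functions $\beta_k^\pm$. A cut between two subintervals therefore produces blocks of rank at most $N$. A cut among the components of one subinterval adds fewer than $N$ rows. Thus, $M_n$ has cut rank at most $2N$.

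Now, $\cG_n\to\cG$ and $|\cG_n|\to|\cG|$ in the Hilbert--Schmidt norm. The spectral radius is continuous at compact operators~\cite{Newburgh}, so $\rho(|M_n|)\to\rho(\cK_z)$. For large $n$, Theorem~\ref{thm:matrix} provides step functions $\delta_n$ and unit vectors $U_n$ with
\[
U_n=\cG_n\delta_nU_n,\qquad \|\delta_n\|_\infty\le\gamma_{2N}/\rho(|M_n|).
\]
Along a subsequence, $\delta_n\to\delta$ in the weak-$*$ topology and, by compactness of $\cG$, $U_n\to U$ in norm. Then $\delta_nU_n\to\delta U$ weakly. We obtain $U=\cG\delta U$ with $\|U\|=1$ and $\|\delta\|_\infty\le\gamma_{2N}/\rho(\cK_z)$.
\end{proof}

Theorem~\ref{thm:ode} determines the coefficientwise backward error of an approximate eigenvalue $z$ up to the factor $C_N$. It replaces a nonconvex optimization over complex functions by the Perron root of a nonnegative kernel. It also applies to pencils $\cL_1-z\cL_2$ in which $\cL_2$ has lower order, because $z\cL_2$ may be absorbed into the coefficients. Finally, if $\Omega\subset\C$ contains no eigenvalue of $\cL$, then the size of the smallest perturbation that places an eigenvalue in $\Omega$ is within a factor $C_N$ of $1/\sup_{z\in\Omega}\rho(\cK_z)$. Here, $\Omega$ may be the contour of an eigensolver or the right half-plane.

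\subsection{Pseudospectra in weighted Hilbert spaces}
For a weight $w$, write $\lambda_\epsilon^w(\cL)=\{z:\|(z-\cL)^{-1}\|_w>1/\epsilon\}$ for the $\epsilon$-pseudospectrum in $L^2(w\,dx)$, with the eigenvalues included~\cite{TE}. Write $\sigma_\epsilon(\cL)=\{z:d_0(z)<\epsilon\}$ for the set of eigenvalues of the operators $\cL+v$ with $\|v\|_\infty<\epsilon$.

\begin{theorem}\label{thm:weights}
Let $\cL$ be a regular operator of order $N$ as in~\eqref{eqn:problem}. Then~\eqref{eqn:main} holds and, for every $\epsilon>0$,
\[
\sigma_\epsilon(\cL)\subset\bigcap_w\lambda_\epsilon^w(\cL)\subset\sigma_{2C_N\epsilon}(\cL).
\]
\end{theorem}
\begin{proof}
If $(z-\cL)u=vu$, then $\|u\|_w\le\|(z-\cL)^{-1}\|_w\|v\|_\infty\|u\|_w$. This gives the first inequality in~\eqref{eqn:main}, and the third is a case of Theorem~\ref{thm:ode}. The second is Schur's test. Let $\cK$ have kernel $|G_z|$, take $\tau>\rho(\cK)$, and set
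\begin{equation}\label{eqn:weight}
\phi=\sum_{k\ge0}\tau^{-k}\cK^k1,\qquad\psi=\sum_{k\ge0}\tau^{-k}(\cK^*)^k1,\qquad w=\psi/\phi.
\end{equation}
Since $\phi=1+\cK\phi/\tau$ and the kernel is bounded, $\phi$ is bounded, $\phi\ge1$, and $\cK\phi\le\tau\phi$. The same holds for $\psi$ and $\cK^*$, so $w$ is a weight. By the Cauchy--Schwarz inequality,
\[
\|(z-\cL)^{-1}f\|_w^2\le\int\frac\psi\phi\,(\cK\phi)\,\cK\Big(\frac{|f|^2}\phi\Big)\le\tau\int(\cK^*\psi)\frac{|f|^2}{\phi}\le\tau^2\|f\|_w^2.
\]
Letting $\tau\downarrow\rho(\cK)$ completes the proof of~\eqref{eqn:main}, and the inclusions follow.
\end{proof}

The weight in~\eqref{eqn:weight} depends on $z$. For Sturm--Liouville operators, including those with complex coefficients, classical tools give a single weight and explicit constants.

\begin{proposition}\label{prop:second}
Suppose that $N=2$ and that one boundary condition is imposed at each endpoint. Let $p=a_2^{-1}\exp\int_{-1}^x a_1/a_2$. Then, for $z\notin\lambda(\cL)$,
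\[
1/d_0(z)=\|(z-\cL)^{-1}\|_{|p|}\qquad\text{and}\qquad\rho(|G_z|)\le4/d_0(z).
\]
\end{proposition}
\begin{proof}
Fix a measurable square root of $p$. Since $\cL u=p^{-1}(pa_2u')'+a_0u$, the kernel $S(x,y)=\sqrt{p(x)}\,G_z(x,y)/\sqrt{p(y)}$ is symmetric and has rank one on each side of the diagonal. Its $L^2$ operator norm is $\sigma=\|(z-\cL)^{-1}\|_{|p|}$. Takagi's theorem for compact complex symmetric operators~\cite{GP} provides $f\ne0$ with $Sf=\sigma\bar f$. The function $u=\bar f/\sqrt p$ then satisfies $|(z-\cL)u|=|u|/\sigma$, so $d_0(z)\le1/\sigma$. The reverse inequality is the first part of~\eqref{eqn:main}.

By Muckenhoupt's form of Hardy's inequality~\cite{Muck}, the kernel $|\alpha(x)\beta(y)|1_{x>y}$ defines an operator of norm at most $2\sup_t\|\alpha\|_{L^2(t,1)}\|\beta\|_{L^2(-1,t)}$. For either triangular part of $|S|$, each product in this supremum is the norm of a block of $S$. Therefore, $\rho(|G_z|)=\rho(|S|)\le4\sigma$.
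\end{proof}

This proof depends on symmetrizing the Green's function, which is generally impossible when $N\ge3$. The next section uses only the rank structure.

\section{Rank structure and the structured singular value}\label{sec:proof}
We now prove Theorem~\ref{thm:matrix}. It is convenient to work with \emph{step kernels}, i.e., functions $m$ on $[0,1)^2$ that are constant on the products of the intervals in some finite partition of $[0,1)$. Kernels are multiplied as integral operators. A step kernel has cut rank at most $r$ if $\det[m(x_i,y_j)]_{i,j=0}^r=0$ whenever some point separates all the $x_i$ from all the $y_j$. It is \emph{normalized} if
\[
\int_0^1|m(x,y)|\,dy=\int_0^1|m(y,x)|\,dy=1\qquad\text{for every }x.
\]
For a normalized $m$ and a measurable function $\delta$ with $\|\delta\|_\infty<1$, we put $m_\delta=\sum_{j\ge0}(m\delta)^jm$. We call a sequence of normalized step kernels \emph{rigid} if their cut ranks are bounded and
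\[
\sup_{\|\delta\|_\infty\le1/2}\rho(|m_\delta|)\to1
\]
along the sequence. We show that a failure of Theorem~\ref{thm:matrix} produces a rigid sequence, and then that no such sequence exists.

\subsection{Rescaling at an extremal perturbation}
The first step borrows the choice of base point from the rescaling lemmas of Zalcman and Brody in complex analysis~\cite{Zalcman,Brody}.

\begin{lemma}\label{lem:rescale}
If Theorem~\ref{thm:matrix} fails for some $r$, then there is a rigid sequence.
\end{lemma}
\begin{proof}
For each $k\ge1$ there is a matrix $M$ of cut rank at most $r$ with $\rho(|M|)=1$ and $\mu(M)<1/k$. The matrix $M_\delta=(I-M\delta)^{-1}M$ is defined and continuous for $\|\delta\|_\infty\le k$.

We first check that $M_\delta$ has cut rank at most $r$. Split the indices at a cut, and label the two groups $1$ and $2$ in either order. If $f$ is supported in group $1$ and $u=M_\delta f$, then $u=M(f+\delta u)$. Hence, $(I-M_{22}\delta_2)u_2$ lies in the range of $M_{21}$. The matrix $I-M_{22}\delta_2$ is invertible, as one sees by setting $\delta_1=0$. Thus, $u_2$ is confined to a space of dimension at most $r$.

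Let $\delta_0$ maximize $(k-\|\delta\|_\infty)\rho(|M_\delta|)$ over $\|\delta\|_\infty\le k$. Denote the maximum by $\Lambda\ge k$, and set $\rho_0=\rho(|M_{\delta_0}|)$ and $B=M_{\delta_0}/\rho_0$. For $\|\delta\|_\infty\le1/2$ we have
\[
k-\|\delta_0+\delta/\rho_0\|_\infty\ge(\Lambda-1/2)/\rho_0>0,\qquad B_\delta=M_{\delta_0+\delta/\rho_0}/\rho_0.
\]
It follows from maximality that
\begin{equation}\label{eqn:brody}
\rho(|B|)=1,\qquad\rho(|B_\delta|)\le\frac{\Lambda}{\Lambda-1/2}\le1+\frac1k.
\end{equation}

Replace $B$ by a principal submatrix whose absolute value is irreducible with spectral radius $1$. This preserves~\eqref{eqn:brody}, as is seen by extending $\delta$ by zero. By the Perron--Frobenius theorem, after a diagonal similarity $|B|$ is a stochastic matrix with a stationary distribution $\pi>0$. Divide $[0,1)$ into consecutive intervals $I_i$ of lengths $\pi_i$, and set $m=B_{ij}/\pi_j$ on $I_i\times I_j$. This kernel is normalized. Its cut rank is at most $r+1$, because a cut inside some $I_i$ adds one row to a block of $B$. For a function $\delta$, the kernel $m_\delta$ arises in the same way from $B_{\hat\delta}$, where $\hat\delta_i$ is the mean of $\delta$ over $I_i$. Therefore, $\rho(|m_\delta|)\le1+1/k$ for $\|\delta\|_\infty\le1/2$.
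\end{proof}

\subsection{Low cut rank limits the number of length scales}
A normalized kernel defines a probability density $|m(x,y)|$ on pairs $(x,y)$, and we refer to its integral over a set as the \emph{mass} of that set. The distance $|x-y|$ may involve very different scales, but few of them can be important at one location. Extend $m$ by zero and set
\[
f_j(t)=2^j\int_t^{t+2^{-j}}\!\!\int_{t-2^{-j}}^t|m(x,y)|\,dy\,dx,\qquad j\in\mathbb{Z}.
\]

\begin{lemma}\label{lem:scales}
If $m$ is normalized and has cut rank at most $r$, then for all $t$ and $0<\theta\le1$,
\[
\sum_j\min\{\theta,f_j(t)\}\le C\theta\,(2+\log(1/\theta)),
\]
where $C$ depends only on $r$.
\end{lemma}
\begin{proof}
Suppose that $f_j(t)\ge\theta$ for indices $j_0<\dots<j_r$ whose gaps are at least $g$, and write $h_i=2^{-j_i}$. For $x_i\in(t,t+h_i)$ and $y_i\in(t-h_i,t)$, the vanishing of the determinant gives
\[
\prod_i|m(x_i,y_i)|\le\sum_{\sigma\ne\mathrm{id}}\prod_i|m(x_i,y_{\sigma(i)})|,
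\]
where the sum is over permutations. Integrate in all the variables and divide by $\prod_ih_i=\prod_i(h_ih_{\sigma(i)})^{1/2}$. By normalization, the integral of $|m(x_i,y_k)|$ is at most $\min\{h_i,h_k\}$. Every $\sigma\ne\mathrm{id}$ moves at least two indices, so $\theta^{r+1}\le(r+1)!\,2^{-g}$. Consequently, at most $C(1+\log(1/\theta))$ indices satisfy $f_j(t)\ge\theta$. Integrating this count over thresholds from $0$ to $\theta$ proves the lemma.
\end{proof}

A \emph{Whitney square} is a product $I\times J$ of two dyadic intervals of equal length $h$ that are neither equal nor adjacent, but whose parents are adjacent. These squares partition the complement of the diagonal in $[0,1)^2$, and $h<|x-y|<4h$ on each of them. We call $I$ and $J$ the \emph{sides} of the square, and we count sides of different squares separately.

\begin{lemma}\label{lem:structure}
For every $r$ and $\epsilon>0$ there is a $K$ with the following property. For each normalized step kernel $m$ of cut rank at most $r$, there are a finite family $\cQ$ of Whitney squares and a kernel $\tilde m$ such that:
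\begin{itemize}[noitemsep]
\item[(a)] The squares in $\cQ$ have total mass at least $1-\epsilon$, and each point of $[0,1)$ lies in at most $K$ of their sides.
\item[(b)] Each side is partitioned into at most $K$ measurable sets, called cells. The kernel $\tilde m$ vanishes outside the squares and, within each square, is constant on every product of cells.
\item[(c)] $\iiint|m(x,t)m(t,y)-\tilde m(x,t)\tilde m(t,y)|\,dx\,dt\,dy\le\epsilon$.
\item[(d)] The set on which $1/K\le|x-y|\,|m(x,y)|\le K$ has mass at least $1-\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Call a square of side length $h$ \emph{light} if its mass is at most $4\theta h$, and \emph{heavy} otherwise. Consider a light square $I\times J$ with $I$ to the right of $J$, and let $2^{-j}=4h$. For each $t\in J+h$ the square lies in the domain of integration of $f_j(t)$. Hence, its mass is at most $4\int_{J+h}\min\{\theta,f_j(t)\}\,dt$. Each pair $(t,j)$ occurs for at most two squares. By Lemma~\ref{lem:scales}, applied to $m$ and to its transpose, we can choose $\theta=\theta(r,\epsilon)$ so that the light squares have total mass at most $\epsilon/8$.

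There are finitely many heavy squares because $m$ is bounded, and their side lengths satisfy $\sum h\le1/(4\theta)$. The set $Z$ of points that lie in more than $K_0$ of their sides has measure at most $1/(2\theta K_0)$. Discard every heavy square with a side contained in $Z$. The mass lost is at most $2|Z|$, which is at most $\epsilon/8$ for a suitable $K_0\ge1$. Let $\cQ$ consist of the remaining squares. No point lies in more than $K_0$ of their sides, since these sides would be nested and the shortest would be contained in $Z$. This proves (a), and shows that $\sum_{\cQ}h\le K_0$.

On a square $I\times J$ in $\cQ$, the functions $m(x,\cdot)$ with $x\in I$ lie in the unit ball of a subspace of $L^1(J)$ of dimension at most $r$. Given $\alpha>0$, we can therefore partition $I$ into at most $K_1=K_1(r,\alpha)$ cells, on each of which these functions differ by at most $\alpha$ in norm. Partition $J$ in the same way using the functions $m(\cdot,y)$. Let $\tilde m$ be the mean of $m$ over each product of cells, so that (b) holds. Averaging in one variable at a time shows that the $L^1$ error on the square is at most $2\alpha h$.

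Let $m'$ be the restriction of $m$ to the squares in $\cQ$, and take $\alpha=\epsilon/(16K_0^2)$. Then,
\[
\|m-m'\|_1\le\epsilon/4,\qquad\|m'-\tilde m\|_1\le\epsilon/(8K_0).
\]
The integrals of $|m'|$ in either variable are at most $1$, and those of $|\tilde m|$ are at most $K_0$. The integral in (c) is thus at most $2\|m-m'\|_1+(1+K_0)\|m'-\tilde m\|_1\le\epsilon$.

For (d), we work inside the squares of $\cQ$ and take $\beta>0$. The set where $|m|<\beta/h$ has mass at most $\beta K_0$. The set where $|m|>2|\tilde m|$ has mass at most $2\|m'-\tilde m\|_1\le\epsilon/4$. The set where $x$ belongs to a cell of measure less than $\beta h$ has mass at most $\beta K_0K_1$. Outside this last set, $|\tilde m|\le1/(\beta h)$, because the mean of $|m|$ over $A\times B$ is at most $1/|A|$. For small $\beta$, we conclude that $\beta\le h|m|\le2/\beta$ on a set of mass at least $1-\epsilon$. Take $K=\max\{K_0,K_1,8/\beta\}$.
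\end{proof}

\subsection{Perturbations of a rigid sequence}
From now on, we fix a rigid sequence with cut ranks at most $r$ and suppress its index. All limits are taken along the sequence. A sequence of random variables $X$ is \emph{tight} if $\limsup\Pr(|X|>R)\to0$ as $R\to\infty$. We write $X\asymp Y$ if both $X/Y$ and $Y/X$ are tight.

Let $(x,s,y)$ be a random triple with density $|m(x,s)|\,|m(s,y)|$. Then $s$ is uniformly distributed, and $x$ and $y$ are independent given $s$. The pairs $(x,s)$ and $(s,y)$ have density $|m|$. The pair $(x,y)$ has density $P_2$, where $P_j$ denotes the kernel of the $j$th power of the operator $|m|$. The central quantity is
\[
\kappa(x,t,y)=\frac{m(x,t)\,m(t,y)}{m(x,y)},
\]
which measures the relative first-order change in $m(x,y)$ caused by a perturbation at $t$.

\begin{lemma}\label{lem:additive}
For a rigid sequence, $P_2(x,y)/|m(x,y)|$ is tight and
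\begin{equation}\label{eqn:additive}
\int_0^1|\kappa(x,t,y)-\kappa(x,t,s)-\kappa(s,t,y)|\,dt\to0\quad\text{in probability.}
\end{equation}
\end{lemma}
\begin{proof}
Since $m(x,y)$ may vanish, we work with
\[
D(t)=\frac{m(x,t)m(t,y)}{P_2(x,y)}-\frac{m(x,y)}{P_2(x,y)}\big(\kappa(x,t,s)+\kappa(s,t,y)\big).
\]

\emph{Step 1: perturbations act as changes of weight.}
Take any sequence of functions with $\|\delta\|_\infty\le1$, and put $g_\zeta=m_{\zeta\delta}$ for $|\zeta|\le1/2$. Then $|g_\zeta|\le H$, where $H=\sum_{j\ge0}2^{-j}P_{j+1}$ and $\iint H=2$. By rigidity, there are positive numbers $\eta\to0$ with $\rho(|g_\zeta|)<e^\eta$. The positive step function $\phi_\zeta=\sum_{k\ge0}e^{-k\eta}|g_\zeta|^k1$ satisfies $|g_\zeta|\phi_\zeta\le e^\eta\phi_\zeta$. Therefore,
\[
q_\zeta(x,y)=|g_\zeta(x,y)|\,\frac{\phi_\zeta(y)}{\phi_\zeta(x)}\qquad\text{satisfies}\qquad\iint q_\zeta\le e^\eta.
\]
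The two marginals of $|m|$ are equal, so $\phi_\zeta$ cancels in a logarithmic mean. Jensen's inequality gives\footnote{This is the elementary half of the Donsker--Varadhan variational formula for a Perron root~\cite{DV}.}
\begin{equation}\label{eqn:entropy}
F(\zeta):=\iint|m|\log\frac{|g_\zeta|}{|m|}=\iint|m|\log\frac{q_\zeta}{|m|}\le\eta.
\end{equation}
The function $F$ is subharmonic and $F(0)=0$, so its means over circles and disks centered at $0$ are nonnegative. Let $\zeta$ be uniformly distributed in the disk $|\zeta|<1/2$, independently of $(x,s,y)$. From $(\sqrt\tau-1)^2\le\tau-1-\log\tau$ we obtain
\[
\E\iint\big(\sqrt{q_\zeta}-\sqrt{|m|}\big)^2\le e^\eta-1-\E F(\zeta)\le e^\eta-1.
\]
By the Cauchy--Schwarz inequality, $\E\|q_\zeta-|m|\|_1\to0$.

\emph{Step 2: eliminating the weight.}
Consider the random holomorphic functions
\[
a(\zeta)=\frac{g_\zeta(x,s)}{m(x,s)},\qquad b(\zeta)=\frac{g_\zeta(s,y)}{m(s,y)},\qquad c(\zeta)=\frac{g_\zeta(x,y)}{P_2(x,y)}.
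\]
Their suprema over the disk have expectation at most $2$. By Montel's theorem, their laws are tight for the topology of locally uniform convergence. The definition of $q_\zeta$ gives
\[
|c(\zeta)|\,\frac{q_\zeta(x,s)}{|m(x,s)|}\,\frac{q_\zeta(s,y)}{|m(s,y)|}=|a(\zeta)b(\zeta)|\,\frac{q_\zeta(x,y)}{P_2(x,y)}.
\]
By Step 1, both fractions on the left tend to $1$ in probability, and the fraction on the right differs from $|c(0)|$ by a quantity that tends to $0$ in probability. Every limit in law of $(a,b,c)$ therefore satisfies $|c|=|c(0)ab|$ throughout the disk, almost surely. As $a(0)=b(0)=1$, it satisfies $c=c(0)ab$. Differentiating at $0$, we find that
\begin{equation}\label{eqn:weak}
\int_0^1\delta(t)D(t)\,dt=c'(0)-c(0)\big(a'(0)+b'(0)\big)\to0\quad\text{in probability.}
\end{equation}
This holds for every sequence $\delta$, so the convergence is uniform in $\delta$. In particular, it holds for random $\delta$ that are independent of $(x,s,y)$.

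\emph{Step 3: convergence in norm.}
Fix $\epsilon>0$ and apply Lemma~\ref{lem:structure}. Let $\cB$ be the collection of nonempty sets that are intersections of one or more cells. Each point lies in at most $2^K$ members of $\cB$. We may therefore take $\delta=2^{-K}\sum_{B\in\cB}\pm1_B$ in~\eqref{eqn:weak}, with independent uniform signs. For fixed $D$, condition on all signs except that of a set maximizing $|\int_BD|$. This shows that $|\int\delta D|\ge2^{-K}\max_B|\int_BD|$ with probability at least $1/2$. Hence, $\max_B|\int_BD|\to0$ in probability.

Define $\tilde D$ by replacing $m$ with $\tilde m$ in every factor of $D$ that depends on $t$. The four functions $\tilde m(x,\cdot)$, $\tilde m(\cdot,s)$, $\tilde m(s,\cdot)$, and $\tilde m(\cdot,y)$ involve at most $k=4K^2$ cells. These cells divide their union into at most $2^k$ atoms. The function $\tilde D$ is constant on each atom and vanishes elsewhere. By inclusion--exclusion, the integral of $D$ over an atom has modulus at most $2^k\max_B|\int_BD|$. Therefore,
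\[
\|D\|_1\le2\|D-\tilde D\|_1+4^k\max_{B\in\cB}\Big|\int_BD\Big|.
\]
If $e(x,y)$ denotes the integral over $t$ of the integrand in Lemma~\ref{lem:structure}(c), then
\[
\|D-\tilde D\|_1\le\frac{e(x,y)}{P_2(x,y)}+\frac{|m(x,y)|}{P_2(x,y)}\Big(\frac{e(x,s)}{|m(x,s)|}+\frac{e(s,y)}{|m(s,y)|}\Big).
\]
The three ratios containing $e$ have expectation at most $\epsilon$, and the remaining ratio has expectation at most $1$. Taking the limit along the sequence and then letting $\epsilon\to0$, Markov's inequality shows that $\|D\|_1\to0$ in probability.

The first term of $D$ has norm $1$, while $\|\kappa(x,\cdot,s)\|_1$ and $\|\kappa(s,\cdot,y)\|_1$ have expectation at most $1$. It follows that $P_2(x,y)/|m(x,y)|$ is tight. Multiplying $D$ by $P_2(x,y)/m(x,y)$ gives~\eqref{eqn:additive}.
\end{proof}

The tightness in Lemma~\ref{lem:additive} means that the pair $(x,y)$ is unlikely to lie in a set of small mass. Indeed, for any set $S$ of pairs and any $R>0$,
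\begin{equation}\label{eqn:contiguous}
\iint_SP_2\le R\iint_S|m|+\Pr\big(P_2(x,y)>R\,|m(x,y)|\big).
\end{equation}

Rigidity also requires the phase of $\kappa$ to cancel on average. Otherwise, a perturbation of the opposite phase would increase the spectral radius. We write $\sgn\kappa=\kappa/|\kappa|$, with the value $0$ when $m(x,y)=0$.

\begin{lemma}\label{lem:cancel}
For a rigid sequence, $\E\big|\E[\sgn\kappa(x,s,y)\mid s]\big|^2\to0$.
\end{lemma}
\begin{proof}
Use the notation of Step 1 above, with $\delta(s)$ equal to the complex conjugate of $\E[\sgn\kappa(x,s,y)\mid s]$. For each pair with $m(x,y)\ne0$, let $A(\zeta)=g_\zeta(x,y)/m(x,y)$. Then $A(0)=1$ and $A'(0)=\int\delta(t)\kappa(x,t,y)\,dt$, so
\[
\iint|m|\,A'(0)=\E\big[\delta(s)\sgn\kappa(x,s,y)\big]=\E|\delta(s)|^2.
\]
Let $S$ be the set of pairs for which $A$ has a zero in $|\zeta|\le1/4$. By Jensen's formula on $|\zeta|=1/2$ and~\eqref{eqn:entropy}, the mass of $S$ is at most $\eta/\log2$. Thus, $\iint_SP_2\to0$ by~\eqref{eqn:contiguous}.

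Fix $0<\theta\le1/4$, and let $\langle\cdot\rangle$ denote the mean over the circle $\zeta=\theta e^{i\varphi}$. Since $F\le\eta$ and $\langle F\rangle\ge0$, we have $|\langle Fe^{-i\varphi}\rangle|\le\langle\eta-F\rangle\le\eta$. For pairs outside $S$, $\log A$ is holomorphic on the enclosed disk and $\langle e^{-i\varphi}\log|A|\rangle=\theta A'(0)/2$. For every pair, $|A'(0)|\le P_2/|m|$ and $\langle\log|A|\rangle\ge0$. The latter inequality implies that
\[
\big\langle\big|\log|A|\big|\big\rangle\le2\langle\log^+|A|\rangle\le2\max_{|\zeta|=\theta}|A-1|\le\frac{2\theta P_2+8\theta^2H}{|m|}.
\]
Integrating against $|m|$ and combining these facts, we obtain
\[
\frac\theta2\,\E|\delta(s)|^2\le\eta+\frac{5\theta}2\iint_SP_2+16\theta^2.
\]
Hence, $\limsup\E|\delta(s)|^2\le32\theta$, and $\theta$ is arbitrary.
\end{proof}

\subsection{A Cauchy determinant}
The additivity in~\eqref{eqn:additive} has two model solutions. For the Volterra kernel $m(x,y)=1_{x>y}$, we have $\kappa(x,s,y)=1$ whenever $x>s>y$, so there is no cancellation. For the Cauchy kernel $m(x,y)=1/(x-y)$, we have $\kappa(x,t,y)=(x-t)^{-1}-(y-t)^{-1}$, and the cut rank is infinite. The next lemma shows that bounded cut rank forces the first kind of behavior.

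\begin{lemma}\label{lem:cauchy}
For a rigid sequence, let $x'$ be a copy of $x$ that is independent of $x$ and $y$ given $s$. Put $\kappa=\kappa(x,s,y)$ and $\kappa'=\kappa(x',s,y)$. Then,
\[
\frac{|\kappa-\kappa'|}{\max\{|\kappa|,|\kappa'|\}}\to0\quad\text{in probability.}
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the size of $\kappa$.}
By Lemma~\ref{lem:structure}(d), $|m(x,s)|\asymp1/|x-s|$ and $|m(s,y)|\asymp1/|s-y|$. By~\eqref{eqn:contiguous}, we also have $|m(x,y)|\asymp1/|x-y|$.

We claim that $|x-y|\asymp\max\{|x-s|,|s-y|\}$. One direction is the triangle inequality. For the other, suppose that $|x-y|$ is less than $\theta$ times this maximum, where $\theta\le1/2$. Then $|x-s|\ge|s-y|/2$ and $|x-y|<2\theta|s-y|$. Given $(s,y)$, the probability that this occurs together with $|m(x,s)|\le R/|x-s|$ is at most $8\theta R$. The claim follows, and so
\begin{equation}\label{eqn:size}
|\kappa(x,s,y)|\asymp\frac1{\min\{|x-s|,|s-y|\}}.
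\end{equation}

\emph{Step 2: fixing $x$, $x'$, and $y$.}
Suppose that the lemma fails. Then there is a $p>0$ such that, along a subsequence, $|\kappa-\kappa'|>p\max\{|\kappa|,|\kappa'|\}$ with probability at least $5p$. Apply Lemma~\ref{lem:structure} with $\epsilon=p$ to obtain $\cQ$ and $K$. By Step 1 and Lemma~\ref{lem:additive}, there are a constant $R$ and numbers $\eta'\to0$ such that, eventually, the following hold together with probability at least $p$.
\begin{itemize}[noitemsep]
\item[(i)] The pairs $(x,s)$, $(x',s)$, $(s,y)$ lie in squares of $\cQ$, with side lengths $h_1,h_2,h_3$. The numbers $h_1|m(x,s)|$, $h_2|m(x',s)|$, $h_3|m(s,y)|$ lie in $[1/R,R]$.
\item[(ii)] With $h=\min\{h_1,h_2,h_3\}$, we have $1/R\le h|\kappa-\kappa'|\le R$.
\item[(iii)] The integral in~\eqref{eqn:additive} is at most $\eta'$ for both $x$ and $x'$, and $\|\kappa(s,\cdot,y)\|_1\le R$.
\end{itemize}
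For a fixed triple of squares, $s$ is confined to the intersection of three dyadic sides. If this intersection is nonempty, then it is an interval of length $h$. By Lemma~\ref{lem:structure}(a), these lengths sum to at most $K^3$ over all triples. The point $(x,x',y)$ ranges over a box of volume $h_1h_2h_3$, and the density of $(x,x',s,y)$ is at most $R^3/(h_1h_2h_3)$ wherever (i) holds. Consequently, we can fix a triple of squares and a point $(x,x',y)$ so that the set $S$ of points $s$ satisfying (i)--(iii) for these squares has measure
\[
|S|\ge c\,h,\qquad c=p/(2R^3K^3).
\]

\emph{Step 3: sampling a submatrix.}
Choose $s_1,\dots,s_{2r+2}$ independently and uniformly from $S$. For $i\ne j$, set
\[
u_i=h\kappa(x,s_i,y),\qquad v_i=h\kappa(x',s_i,y),\qquad b_{ij}=h\kappa(s_i,s_j,y).
\]
The definition of $\kappa$ gives $h\kappa(x,s_j,s_i)=(u_j/u_i)b_{ji}$. Thus, $|u_j-(u_j/u_i)b_{ji}-b_{ij}|$ is $h$ times the integrand of~\eqref{eqn:additive} at $s=s_i$ and $t=s_j$. By (iii), its expectation is at most $\eta'/c$. The same holds with $v$ in place of $u$, and $\E|b_{ij}|\le R/c$. Markov's inequality lets us fix distinct points, relabeled so that $s_1<\dots<s_{2r+2}$, for which all the $b_{ij}$ stay bounded and
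\[
u_j=\frac{u_j}{u_i}\,b_{ji}+b_{ij}+o(1),\qquad v_j=\frac{v_j}{v_i}\,b_{ji}+b_{ij}+o(1).
\]
By (i), the moduli of $u_i/u_j$ and $v_i/v_j$ lie in $[R^{-4},R^4]$. Multiply the two equations by these respective ratios and subtract. This eliminates $b_{ji}$ and leaves
\[
u_i-v_i=\Big(\frac{u_i}{u_j}-\frac{v_i}{v_j}\Big)b_{ij}+o(1).
\]
Pass to a subsequence on which $u_i/u_1\to\alpha_i$, $v_i/v_1\to\beta_i$, $u_i-v_i\to\omega_i$, and $b_{ij}\to b_{ij}^*$. The limits $\alpha_i$ and $\beta_i$ are nonzero, and $\omega_i\ne0$ by (ii). With $\xi_i=\alpha_i/\beta_i$, the last equation becomes $\omega_i=(\beta_i/\alpha_j)(\xi_i-\xi_j)b_{ij}^*$. The $\xi_i$ are therefore distinct, and
\[
b_{ij}^*=\frac{\omega_i}{\beta_i}\,\frac1{\xi_i-\xi_j}\,\alpha_j,\qquad i\ne j.
\]
The block $(b^*_{ij})_{i>r+1\ge j}$ is a scaled Cauchy matrix of size $r+1$ with distinct nodes, so it is nonsingular. On the other hand, $b_{ij}=h\,m(s_i,s_j)m(s_j,y)/m(s_i,y)$. Since $m$ has cut rank at most $r$, the block $(b_{ij})_{i>r+1\ge j}$ is singular for every member of the sequence. Its limit is then singular as well, which is a contradiction.
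\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
If the theorem fails, then Lemma~\ref{lem:rescale} provides a rigid sequence. The transposed kernels also form a rigid sequence. Given $s$, let $(x',y')$ be an independent copy of $(x,y)$. Lemma~\ref{lem:cauchy}, applied once to $m$ and once to its transpose, shows that
\[
\sgn\kappa(x,s,y)-\sgn\kappa(x',s,y')\to0\quad\text{in probability.}
\]
By Lemma~\ref{lem:additive}, both signs have modulus one with probability tending to $1$. Therefore,
\[
\E\big|\E[\sgn\kappa(x,s,y)\mid s]\big|^2=\E\Big[\sgn\kappa(x,s,y)\,\overline{\sgn\kappa(x',s,y')}\Big]\to1,
\]
which contradicts Lemma~\ref{lem:cancel}.
\end{proof}

\section{Three examples}\label{sec:examples}
Theorem~\ref{thm:weights} allows the weight to vary with $z$, allows complex potentials, and concerns one space dimension. Each of these features is needed.

\subsection{A third-order operator}
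Let $\cL u=u'''$ with $u(-1)=u'(-1)=u(1)=0$. With $t=x+1$ and $k>0$, the function
\[
u(x)=e^{-kt}-2e^{kt/2}\cos\big(\sqrt3kt/2+\pi/3\big)
\]
satisfies $u'''=-k^3u$ and both conditions at $-1$. It satisfies $u(1)=0$ for a sequence $k\to\infty$. For these $k$ the eigenspace is one-dimensional, and the transposed problem has the eigenfunction $\tilde u(x)=u(-x)$. The leading Laurent coefficient of $G_z$ at $z=-k^3$ is then a nonzero multiple of $u(x)\tilde u(y)$. Hence, for any fixed weight $w$,
\[
\liminf_{z\to-k^3}d_0(z)\|(z-\cL)^{-1}\|_w\ge\lim_{z\to-k^3}\frac{\|(z-\cL)^{-1}\|_w}{\rho(|G_z|)}=\frac{\|u\|_w\|\tilde u\|_{1/w}}{\int_{-1}^1|u\tilde u|\,dx}.
\]
For large $k$, the numerator is at least $c_we^{2k}/k$ with $c_w>0$, and the denominator is at most $18e^k$. In contrast to Proposition~\ref{prop:second}, every fixed weight overstates the sensitivity near the high-frequency eigenvalues by an exponential factor.

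\subsection{Real perturbations}
Let $\cL u=u'$ with $u(1)=-u(-1)$, and take $z=0$. Here $|G_0|=1/2$, so $\rho(|G_0|)=1$. Zero is an eigenvalue of $\cL+v$ exactly when $\int_{-1}^1v\,dx$ is an odd multiple of $\pi i$. Thus $d_0(0)=\pi/2$, in agreement with~\eqref{eqn:main}. However, no real potential of any size makes zero an eigenvalue.

\subsection{The Cauchy--Riemann operator}
On the unit disk $\mathbb{D}\subset\C$, consider $\bar\partial$ with the boundary condition that $u$ extends holomorphically to the exterior and vanishes at infinity. Its inverse is the Cauchy transform
\[
(Tf)(x)=\frac1\pi\int_{\mathbb{D}}\frac{f(y)}{x-y}\,dA(y).
\]
The kernel is antisymmetric, so $\|T\|_w=\|T\|_{1/w}$. Interpolation between these two weights shows that $\inf_w\|T\|_w$ equals the unweighted norm of $T$, which is positive.

Now suppose that $u=T(vu)$ with $u\in L^2(\mathbb{D})$ and $v$ bounded. This formula extends $u$ to a continuous function on $\C$. By the similarity principle of Bers and Vekua~\cite{Vekua}, $ue^{-Tv}$ is entire. It vanishes at infinity, so $u=0$. Consequently, $d_0(0)=\infty$, and~\eqref{eqn:main} fails for every constant. In this example every potential acts as a change of weight, which is the behavior that section~\ref{sec:proof} excludes in one dimension.

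\section*{Conclusions}
For regular ordinary differential operators, three measures of the distance from $z$ to being an eigenvalue agree up to a factor that depends only on the order. They are the smallest complex potential that moves an eigenvalue to $z$, the reciprocal of the best weighted resolvent norm, and the reciprocal of the Perron root of $|G_z|$. In this sense, weighted Hilbert spaces are a sufficient family of norms for differential eigenvalue problems, even when the operator is far from normal in all of them. The Perron root of $\cK_z$ plays the same role when all lower-order coefficients are perturbed.

The main quantitative question is left open. We know only that $\sqrt{2r+1}\le\gamma_r<\infty$. A bound that is linear in $r$ would match the dependence on the dimension in Rump's theorem, and would make Theorem~\ref{thm:ode} a practical certificate of backward error.

\begin{thebibliography}{99}
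\bibitem{Bauer} F.~L. Bauer, \emph{Optimally scaled matrices}, Numer. Math., 5 (1963), pp.~73--87.
\bibitem{BCL} A.~Bottaro, P.~Corbett, and P.~Luchini, \emph{The effect of base flow variation on flow stability}, J. Fluid Mech., 476 (2003), pp.~293--302.
\bibitem{Brody} R.~Brody, \emph{Compact manifolds and hyperbolicity}, Trans. Amer. Math. Soc., 235 (1978), pp.~213--219.
\bibitem{CT} M.~J. Colbrook and A.~Townsend, \emph{Avoiding discretization issues for nonlinear eigenvalue problems}, SIAM J. Matrix Anal. Appl., 46 (2025).
\bibitem{Demmel} J.~W. Demmel, \emph{The componentwise distance to the nearest singular matrix}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~10--19.
\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan, \emph{On a variational formula for the principal eigenvalue for operators with maximum principle}, Proc. Natl. Acad. Sci. USA, 72 (1975), pp.~780--783.
\bibitem{Doyle} J.~Doyle, \emph{Analysis of feedback systems with structured uncertainties}, IEE Proc. D, 129 (1982), pp.~242--250.
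\bibitem{EG} Y.~Eidelman and I.~Gohberg, \emph{On a new class of structured matrices}, Integral Equations Operator Theory, 34 (1999), pp.~293--324.
\bibitem{GP} S.~R. Garcia and M.~Putinar, \emph{Complex symmetric operators and applications II}, Trans. Amer. Math. Soc., 359 (2007), pp.~3913--3931.
\bibitem{HT} A.~Horning and A.~Townsend, \emph{FEAST for differential eigenvalue problems}, SIAM J. Numer. Anal., 58 (2020), pp.~1239--1262; arXiv:1901.04533.
\bibitem{Muck} B.~Muckenhoupt, \emph{Hardy's inequality with weights}, Studia Math., 44 (1972), pp.~31--38.
\bibitem{Newburgh} J.~D. Newburgh, \emph{The variation of spectra}, Duke Math. J., 18 (1951), pp.~165--176.
\bibitem{RT} S.~C. Reddy and L.~N. Trefethen, \emph{Pseudospectra of the convection-diffusion operator}, SIAM J. Appl. Math., 54 (1994), pp.~1634--1649.
\bibitem{Rump99} S.~M. Rump, \emph{Ill-conditioned matrices are componentwise near to singularity}, SIAM Rev., 41 (1999), pp.~102--112.
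\bibitem{Rump03} S.~M. Rump, \emph{Perron--Frobenius theory for complex matrices}, Linear Algebra Appl., 363 (2003), pp.~251--273.
\bibitem{SN} G.~Strang and T.~Nguyen, \emph{The interplay of ranks of submatrices}, SIAM Rev., 46 (2004), pp.~637--646.
\bibitem{TE} L.~N. Trefethen and M.~Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.
\bibitem{Treil} S.~Treil, \emph{The gap between complex structured singular value $\mu$ and its upper bound is infinite}, preprint, 2000.
\bibitem{Vekua} I.~N. Vekua, \emph{Generalized Analytic Functions}, Pergamon Press, 1962.
\bibitem{Wu} L.-B. Wu, Y.-S. Zhou, M.-F. Ji, X.-Y. Liu, L.~Xie, and L.-M. Cao, \emph{The structured pseudospectrum of Schwarzschild black hole}, arXiv:2611.00853, 2026.
\bibitem{Zalcman} L.~Zalcman, \emph{A heuristic principle in complex function theory}, Amer. Math. Monthly, 82 (1975), pp.~813--817.
\end{thebibliography}
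\end{document}
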